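# Accelerated Optimization via Hamiltonian Dynamics without Convexity or Exact Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Srinivasan, Fu, Mitra, Wilson and Wibisono (2026) showed that Hamiltonian dynamics with trajectory averaging minimizes a smooth convex function with quadratic growth using $O(\sqrt\kappa\log(1/\varepsilon))$ exact gradients. We prove this bound under weaker hypotheses. The objective may be a mildly nonconvex Polyak–Łojasiewicz function, and each gradient may carry an adversarial relative error of order $\kappa^{-a}$, for any fixed $a>0$. Their algorithm already handles $a=1/4$. A nested version handles every $a$, and needs only $\kappa^{1/2+o(1)}\log(1/\varepsilon)$ gradients when the error is as large as $c/\log\kappa$. The best earlier guarantees we know of, for any first-order method, require error $O(\kappa^{-1/2})$ for the optimal rate. We also show that no deterministic method keeps the optimal rate when the error is of larger order than $1/\log\kappa$.

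## 1 Introduction

Continuous-time dynamics are a common starting point for designing accelerated methods. Their analyses usually assume a convex objective and exactly computed forces. In applications the objective is often nonconvex, and gradients are rounded, compressed, or produced by an iterative solver.

We consider the problem
$$\min_{x\in\mathbb R^d} f(x)$$
for an $L$-smooth function $f$. Access to $f$ is through an oracle $\tilde g$ with *relative error* $\sigma$:
$$\|\tilde g(x)-\nabla f(x)\|\le\sigma\|\nabla f(x)\|. \tag{1}$$
The errors may be chosen by an adversary who sees all previous queries.

Suppose first that $f$ is $\alpha$-strongly convex, and let $\kappa=L/\alpha$. Gradient descent tolerates any fixed $\sigma<1$. The method of Nesterov (1983) is faster, but momentum accumulates errors. Kornilov et al. (2023) and Vasin et al. (2025) give accelerated methods that keep the optimal rate for $\sigma=O(\kappa^{-1/2})$, and the latter paper quantifies the loss for larger $\sigma$. The table lists oracle calls, omitting constants and the factor $\log(1/\varepsilon)$.

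| Method | Oracle calls | Relative error |
|---|---|---|
| Gradient descent | $\kappa$ | any fixed $\sigma<1$ |
| Nesterov (1983) | $\sqrt\kappa$ | $\sigma=0$ |
| Vasin et al. (2025) | $\sqrt\kappa+\sigma\kappa$ | $\sigma$ below a small constant |

These bounds give no polynomial gain over gradient descent unless $\sigma$ is polynomially small in $\kappa$.

Another route to acceleration uses the frictionless Hamiltonian flow
$$\dot X_t=Y_t,\qquad \dot Y_t=-\nabla f(X_t), \tag{HF}$$
restarted periodically from rest (Teel et al., 2019). J.-K. Wang (2025) obtained acceleration in this way for quadratics, and Fu and Wibisono (2025) obtained it in expectation using random integration times.

Wang et al. (2026) made the guarantee deterministic by restarting from an average of the trajectory. Their discrete algorithm, dHFA-eg, uses $O(\sqrt\kappa\log(1/\varepsilon))$ exact gradients when $f$ is convex with quadratic growth. It uses $O(\sqrt{LR^2/\varepsilon})$ when $f$ is convex and the initial distance to a minimizer is $R$. They ask whether their algorithms can be analyzed for Polyak–Łojasiewicz (PL) or nonconvex objectives.

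### 1.1 Our contributions

We first remove convexity. If $f$ is $\alpha$-PL and its curvature is at least $-\rho$, the averaged flow needs total integration time $O(\alpha^{-1}\sqrt{\alpha+\rho}\,\log(1/\varepsilon))$ (Theorem 1). For $\rho=O(\alpha)$ this is the accelerated rate.

We then allow inexact gradients. With no change other than its parameters, dHFA-eg needs
$$O\!\left(\Big(\frac{\sqrt{L(\alpha+\rho)}}{\alpha}+\sigma^2\kappa\Big)\log\frac1\varepsilon\right)$$
oracle calls (Corollary 1). The reason is that the energy dissipated by the integrator absorbs the errors for about $\sigma^{-2}$ steps.

Our main result gets past this limit on the number of steps. We use long implicit steps, and compute each one by Hamiltonian averaging on a finer time scale. The cost is a constant factor per level of nesting (Theorem 3). For $\rho=O(\alpha)$ the bounds are as follows.

| Result | Oracle calls | Relative error |
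|---|---|---|
| dHFA-eg (Corollary 1) | $\sqrt\kappa+\sigma^2\kappa$ | $\sigma\le1/32$ |
| Nested method (Theorem 3) | $\kappa^{1/2+O(1/\log(1/\sigma))}$ | $\sigma\le c/\log(2+\kappa)$ |
| Lower bound (Theorem 5) | $\kappa^{1/2+\sigma/(2\pi)}$ | $0<\sigma<1$ |

Thus every polynomially small error is compatible with the optimal rate. For errors of order $1/\log\kappa$, the complexity falls from $\kappa/\log\kappa$ to $\kappa^{1/2+o(1)}$. Theorem 4 gives the corresponding result for convex $f$ without a growth condition.

Setting $\rho=\sigma=0$ recovers the complexity bounds of Wang et al. (2026, Corollaries 2, 4 and 5) up to universal constants. Our constants are not optimized, and those of the nested method are very large. Appendix A describes the origin of the techniques we use.

## 2 Preliminaries

**Notation.** We assume $f^\star=\inf f$ is finite and write $F(x)=f(x)-f^\star$. The initial gap is $\Delta>0$. A point $x$ is *$\varepsilon$-accurate* if $F(x)\le\varepsilon$, and we take $\varepsilon\le\Delta/2$. Constants hidden by $O(\cdot)$ are universal.

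**Assumptions.**

- **($L$-smoothness)** $\nabla f$ is $L$-Lipschitz. This is assumed throughout.
- **($\rho$-weak convexity)** $f+\frac\rho2\|\cdot\|^2$ is convex. Equivalently, $f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle-\frac\rho2\|z-x\|^2$ for all $x,z$.
- **($\alpha$-PL)** $\|\nabla f(x)\|^2\ge2\alpha F(x)$ for all $x$.

Smoothness forces $\alpha\le L$ and lets us take $0\le\rho\le L$. We put $\kappa=L/\alpha$.

If $f$ is convex and $F(x)\ge\frac\alpha2\|x-x^\star\|^2$, then $F(x)\le\|\nabla f(x)\|\sqrt{2F(x)/\alpha}$. Hence $f$ is $(\alpha/4)$-PL, and our hypotheses contain those of Wang et al. (2026).

The PL inequality supplies nearby points with smaller values. The argument is the standard length estimate for gradient flow (see Karimi et al., 2016).

**Lemma 1.** *Let $f$ be $\alpha$-PL. For every $x$ and $\theta\in(0,1)$ there is $z$ with*
$$f(x)-f(z)\ge\theta F(x),\qquad \|x-z\|^2\le2\theta^2F(x)/\alpha .$$

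*Proof.* Assume $F(x)>0$ and follow $\dot z_t=-\nabla f(z_t)$ from $x$. Since $F(z_t)\le e^{-2\alpha t}F(x)$, there is a first time at which $\sqrt{F(z_t)}=(1-\theta)\sqrt{F(x)}$. Until then,
$$-\frac{d}{dt}\sqrt{F(z_t)}=\frac{\|\nabla f(z_t)\|^2}{2\sqrt{F(z_t)}}\ge\sqrt{\alpha/2}\,\|\dot z_t\|.$$
Integrate, and use $1-(1-\theta)^2\ge\theta$. ∎

### 2.1 Hamiltonian dynamics and averaging

The flow (HF) conserves $f(X_t)+\frac12\|Y_t\|^2$. One iteration of the algorithm **HFA** of Wang et al. (2026), with their mixing parameter set to zero, solves (HF) from $(X_0,0)$ for time $T$ and returns
$$X^{\rm avg}=\frac2{T^2}\int_0^T(T-t)X_t\,dt .$$

**Numerical integrators.** One iteration of **dHFA-eg** starts from $(x_0,0)$ and takes $N$ extragradient steps, which we run with the oracle (1):
$$x_{n-1/2}=x_{n-1}+\eta y_{n-1},\qquad x_n=x_{n-1/2}-\eta^2\tilde g(x_{n-1/2}),\qquad y_n=y_{n-1}-\eta\tilde g(x_n).$$
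It returns
$$x^{\rm avg}=\sum_{n=1}^Nw_nx_n,\qquad w_n=\frac{2(N-n+1)}{N(N+1)} .$$

We treat all our integrators as perturbations of the implicit Euler scheme.

**Definition 1.** A sequence $(x_n,y_n)_{n=0}^N$ with $y_0=0$ is an *inexact implicit trajectory* for a differentiable function $h$, with step size $\eta$ and errors $(\sigma,A,B)$, if for $1\le n\le N$
$$
\begin{aligned}
x_n&=x_{n-1}+\eta y_{n-1}-\eta^2(\nabla h(x_n)+r_n), & \|r_n\|&\le\tfrac18\|\nabla h(x_n)\|+A,\\
y_n&=y_{n-1}-\eta(\nabla h(x_n)+e_n), & \|e_n\|&\le\sigma\|\nabla h(x_n)\|+B .
\end{aligned}
$$

**Definition 2.** A point $x$ is a *$\lambda$-step from $c$* if
$$\Big\|\frac{x-c}\lambda+\nabla f(x)\Big\|\le\frac18\|\nabla f(x)\|.$$

## 3 Exact Hamiltonian flow for minimizing nonconvex $f$

### 3.1 The averaged position under weak convexity

Negative curvature weakens both Jensen's inequality and the comparison with a reference point. Both losses are controlled by how far the trajectory travels. Energy conservation bounds that distance in terms of the decrease in $f$.

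**Lemma 2.** *Let $f$ be $\rho$-weakly convex and let $b=\rho T^2<2$. For every $z$,*
$$f(X_0)-f(z)\le\frac{2(3+b)}{2-b}\big(f(X_0)-f(X^{\rm avg})\big)+\frac{1+b}{T^2}\|X_0-z\|^2 .$$

*Proof.* Let $W[\cdot]$ denote the average over $[0,T]$ with density $2(T-t)/T^2$. Put $\delta_t=f(X_0)-f(X_t)=\frac12\|Y_t\|^2$ and $u_t=\|X_t-z\|^2$.

Cauchy–Schwarz gives $\|X_t-X_0\|^2\le2T\int_0^t\delta_s\,ds$. Therefore
$$W\big[\|X_t-X_0\|^2\big]\le\frac2T\int_0^T(T-s)^2\delta_s\,ds\le T^2W[\delta]. \tag{2}$$
By weak convexity,
$$\tfrac12\ddot u_t=\|Y_t\|^2-\langle\nabla f(X_t),X_t-z\rangle\le3\delta_t-(f(X_0)-f(z))+\tfrac\rho2u_t .$$
Since $\dot u_0=0$, we have $\frac12W[\ddot u]=(u_T-u_0)/T^2\ge-u_0/T^2$. By (2), $W[u]\le2u_0+2T^2W[\delta]$. Averaging the differential inequality gives
$$f(X_0)-f(z)\le(3+b)W[\delta]+(1+b)u_0/T^2 .$$
Finally, apply Jensen's inequality to $f+\frac\rho2\|\cdot-X_0\|^2$. With (2), it gives $f(X_0)-f(X^{\rm avg})\ge(1-b/2)W[\delta]$. ∎

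For $\rho=0$, this is the contraction by $2/3$ in Wang et al. (2026, Corollary 1), with the endpoint term dropped.

### 3.2 Provable minimization of PL functions

**Theorem 1.** *Let $f$ be $\rho$-weakly convex and $\alpha$-PL. After $K$ iterations of HFA with $T=(\alpha+\rho)^{-1/2}$, the gap is at most*
$$\Big(1-\frac{\alpha}{128(\alpha+\rho)}\Big)^K\Delta .$$
*In particular, total integration time $O(\alpha^{-1}\sqrt{\alpha+\rho}\,\log(\Delta/\varepsilon))$ suffices for an $\varepsilon$-accurate point.*

*Proof.* Take $z$ from Lemma 1 with $\theta=\alpha T^2/8$. Since $b\le1$, Lemma 2 gives
$$\theta F(X_0)\le8\big(F(X_0)-F(X^{\rm avg})\big)+\tfrac\theta2F(X_0).$$
Each iteration therefore multiplies the gap by at most $1-\theta/16$. ∎

## 4 From exact flow to a discrete method with inexact gradients

### 4.1 Properties of inexact implicit trajectories

The next lemma is the discrete counterpart of Lemma 2. It is proved in Appendix B.

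**Lemma 3.** *Let $h$ be $\rho$-weakly convex and bounded below. Consider an inexact implicit trajectory for $h$ with $T=\eta N$, and suppose $N\sigma^2\le10^{-3}$ and $\rho T^2\le10^{-3}$. Put $\nu=T^2(A^2/N+B^2)$. Then, for every $z$ and every $n\le N$,*
$$h(x_0)-h(z)\le200\big(h(x_0)-h(x^{\rm avg})\big)+\frac{6\|x_0-z\|^2}{T^2}+2640\,\nu, \tag{3}$$
$$h(x_n)-\inf h\le\tfrac54\big(h(x_0)-\inf h\big)+17\nu . \tag{4}$$

The position error $A$ enters $\nu$ with a factor $1/N$, while the force error $B$ does not. This difference makes the nesting in Section 5 possible.

A short implicit step costs one oracle call.

**Lemma 4.** *If $L\lambda\le1/16$ and $\sigma\le1/32$, then $x=c-\lambda\tilde g(c)$ is a $\lambda$-step from $c$.*

*Proof.* Smoothness gives $\|\nabla f(x)-\nabla f(c)\|\le\frac{33}{512}\|\nabla f(c)\|$. Hence
$$\|\nabla f(x)-\tilde g(c)\|\le\tfrac{49}{512}\|\nabla f(c)\|\le\tfrac{49}{479}\|\nabla f(x)\|. \qquad ∎$$

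### 4.2 Provable minimization of PL functions

**Theorem 2.** *Let $f$ be $\rho$-weakly convex and $\alpha$-PL, and let $\sigma\le1/32$. Suppose*
$$\eta\le\frac1{4\sqrt L},\qquad N\sigma^2\le10^{-3},\qquad(\alpha+\rho)\eta^2N^2\le10^{-3}.$$
*After $K$ iterations of dHFA-eg, the gap is at most $(1-\alpha\eta^2N^2/9600)^K\Delta$.*

*Proof.* By Lemma 4, each iteration generates an inexact implicit trajectory for $f$ with $A=B=0$. Apply (3) with $z$ from Lemma 1 and $\theta=\alpha T^2/24$. This gives
$$\theta F(x_0)\le200\big(F(x_0)-F(x^{\rm avg})\big)+\tfrac\theta2F(x_0).$$
The gap is therefore multiplied by at most $1-\theta/400$. ∎

**Corollary 1.** *For $f$ and $\sigma$ as in Theorem 2, take $\eta=1/(50\sqrt L)$ and*
$$N=\Big\lfloor\min\big\{\sqrt{2L/(\alpha+\rho)},\ 10^{-3}\sigma^{-2}\big\}\Big\rfloor .$$
*Then dHFA-eg finds an $\varepsilon$-accurate point with*
$$O\!\left(\Big(\frac{\sqrt{L(\alpha+\rho)}}\alpha+\sigma^2\kappa\Big)\log\frac\Delta\varepsilon\right)$$
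*oracle calls.*

*Proof.* These parameters satisfy Theorem 2, and $1\le N\le\sqrt{2\kappa}$. There are $O(\kappa N^{-2}\log(\Delta/\varepsilon))$ iterations, each with $2N$ calls. ∎

## 5 Nested Hamiltonian averaging

### 5.1 Computing a long implicit step

Lemma 3 limits the number of steps in a trajectory, but it does not tie their size to $L$. We use this to compute $\lambda$-steps recursively. Write
$$h_{c,\mu}(x)=f(x)+\frac{\|x-c\|^2}{2\mu}.$$
Fix $m=10^6$ and $C_1=10^{15}$, and set
$$N_*=\lfloor10^{-3}\sigma^{-2}\rfloor,\qquad N(\mu)=\min\big\{N_*,\lceil C_1\sqrt{L\mu}\,\rceil\big\},$$
with $N_*=\infty$ if $\sigma=0$. The following two routines call each other.

> **Algorithm 1: Relax$(x;c,\mu)$** (Hamiltonian averaging for $h_{c,\mu}$)
>
> Set $N=N(\mu)$ and $\eta=\sqrt\mu/N$. Repeat the following $m$ times, then return $x$.
> 1. Set $(x_0,y_0)=(x,0)$.
> 2. For $n=1,\dots,N$, set
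> $$x_n=\mathrm{Step}\Big(\frac{N^2(x_{n-1}+\eta y_{n-1})+c}{N^2+1},\ \frac\mu{N^2+1}\Big),\qquad y_n=y_{n-1}-\eta\Big(\tilde g(x_n)+\frac{x_n-c}\mu\Big).$$
> 3. Replace $x$ by $x^{\rm avg}$.

> **Algorithm 2: Step$(c,\lambda)$**
>
> 1. If $L\lambda\le1/16$, return $c-\lambda\tilde g(c)$.
> 2. Let $\lambda_j=2^{-j}\lambda$, and let $J$ be the least integer with $L\lambda_J\le2^{-10}$. Set $x=c_0=c$.
> 3. For $j=J,\dots,1$, set $x\leftarrow\mathrm{Relax}(x;c,\lambda_j)$.
> 4. For $j=0,\dots,J-1$, set $x\leftarrow\mathrm{Relax}(x;c_j,\lambda_j)$ and then $c_{j+1}=(c_j+x)/2$.
> 5. Return $c_J$.

**Lemma 5.** *There are universal constants $c_1,C_2>0$ with the following property. Let $\gamma(\sigma)=C_2/\log(1/\sigma)$, with $\gamma(0)=0$. Suppose $f$ is $\rho$-weakly convex, $\rho\lambda\le1/2$, and $\sigma\log(2+L\lambda)\le c_1$. Then* Step$(c,\lambda)$ *returns a $\lambda$-step from $c$ using*
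$$O\big((1+L\lambda)^{1/2+\gamma(\sigma)}\big)$$
*oracle calls.*

The proof is in Appendix C, and its outline is as follows. The inner steps have only constant relative accuracy. Because of the factor $1/N$ in Lemma 3, Relax still approaches the minimizer of $h_{c,\mu}$ up to relative error $O(N^{-1/2})$.

Line 3 of Step provides a warm start. Line 4 converts accuracy in position into accuracy in the gradient, losing $O(N(\lambda_j)^{-1/2})$ at the $j$-th halving. These losses sum to a small constant when $\sigma J$ is small. The output then meets the same tolerance as the inner steps, so the tolerance does not deteriorate with the depth of the recursion.

### 5.2 Provable minimization of PL functions

**Theorem 3.** *Let $f$ be $\rho$-weakly convex and $\alpha$-PL, and suppose $\sigma\log(2+\kappa)\le c_1$. Iterate $x\leftarrow\mathrm{Step}(x,\lambda)$ with $\lambda=1/(2(\alpha+\rho))$. After $\lceil3(1+\rho/\alpha)\log(\Delta/\varepsilon)\rceil$ iterations, the point is $\varepsilon$-accurate. The total number of oracle calls is*
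$$O\!\left(\frac{\sqrt{L(\alpha+\rho)}}\alpha\;\kappa^{\gamma(\sigma)}\log\frac\Delta\varepsilon\right).$$

*Proof.* Let $x$ be a $\lambda$-step from $c$, and put $g=\nabla f(x)$. By Definition 2,
$$\langle g,c-x\rangle\ge\tfrac78\lambda\|g\|^2,\qquad\|c-x\|\le\tfrac98\lambda\|g\|. \tag{5}$$
Weak convexity and $\rho\lambda\le1/2$ give
$$f(c)-f(x)\ge\big(\tfrac78-\tfrac{81}{256}\big)\lambda\|g\|^2\ge\tfrac\lambda2\|g\|^2 .$$
The PL inequality now gives $F(x)\le F(c)/(1+\alpha\lambda)$. Since $\alpha\lambda\le1/2$, we have $\log(1+\alpha\lambda)\ge\alpha/(3(\alpha+\rho))$, which proves the iteration count.

For the cost, apply Lemma 5 and use $1+L\lambda\le\min\{5L\lambda,2\kappa\}$. ∎

**Corollary 2.** *In Theorem 3, suppose $\rho\le\alpha$. As $\kappa\to\infty$, the number of oracle calls is at most $\kappa^{1/2+O(1/\log\log\kappa)}\log(\Delta/\varepsilon)$. If in addition $\sigma\le\kappa^{-a}$ for some $a>0$, it is*
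$$O\big(e^{C_2/a}\sqrt\kappa\,\log(\Delta/\varepsilon)\big).$$

*Proof.* Substitute each bound on $\sigma$ into $\kappa^{\gamma(\sigma)}=\exp\big(C_2\log\kappa/\log(1/\sigma)\big)$. ∎

### 5.3 Provable minimization of convex $f$

Without a growth condition, one long step is enough. It also controls the gradient at the output.

**Theorem 4.** *Let $f$ be convex with a minimizer $x^\star$, and let $\|x_0-x^\star\|\le R$. Suppose $\sigma\log(2+LR^2/\varepsilon)\le c_1$. Then $x=\mathrm{Step}(x_0,R^2/\varepsilon)$ satisfies*
$$F(x)\le\varepsilon,\qquad\|\nabla f(x)\|\le\frac{8\varepsilon}{7R},$$
*and is computed with $O\big((LR^2/\varepsilon)^{1/2+\gamma(\sigma)}\big)$ oracle calls.*

*Proof.* Put $\lambda=R^2/\varepsilon$ and $g=\nabla f(x)$. Convexity and (5) give
$$0\le F(x)\le\langle g,x-x^\star\rangle\le R\|g\|-\tfrac78\lambda\|g\|^2\le\frac{2R^2}{7\lambda}.$$
Both estimates follow. Since $\varepsilon\le\Delta\le LR^2/2$, Lemma 5 gives the stated cost. ∎

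## 6 A lower bound

The exponent of $\kappa$ must exceed $1/2$ for every fixed $\sigma>0$, even for quadratics.

**Theorem 5.** *Let $0<\sigma<1$, $\kappa=L/\alpha\ge4$ and $N\ge1$. For all sufficiently large $d$, the following holds for every deterministic algorithm on $\mathbb R^d$ that makes $N$ queries. There are an $\alpha$-strongly convex, $L$-smooth quadratic $f$ and an oracle satisfying (1) for which the output $\hat x$ obeys*
$$F(\hat x)\ge\frac1{2\kappa}\exp\Big(-8N\kappa^{-\frac{\pi}{2(\pi-\sigma)}}\Big)F(0),\qquad F(0)>0 .$$
*This remains true if each query also returns the exact function value.*

The proof is in Appendix D. We have $\frac\pi{2(\pi-\sigma)}\ge\frac12+\frac\sigma{2\pi}$. So for $\Delta=F(0)$ and $\varepsilon\le\Delta/(4\kappa^2)$, a dimension-independent guarantee requires
$$\Omega\big(\kappa^{1/2+\sigma/(2\pi)}\log(\Delta/\varepsilon)\big)$$
queries. In particular, the rate $O(\sqrt\kappa\log(\Delta/\varepsilon))$ is possible only if $\sigma=O(1/\log\kappa)$.

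## 7 Conclusion

Hamiltonian averaging keeps its deterministic accelerated rate for PL objectives whose negative curvature is comparable to the PL constant. With nested implicit steps, it also keeps that rate under every polynomially small relative gradient error.

Our bounds do not determine the exact dependence on $\sigma$. The excess exponent is $O(1/\log(1/\sigma))$ in Theorem 3 and $\Omega(\sigma)$ in Theorem 5. We also do not know whether a small *constant* relative error permits a polynomial gain over gradient descent on all smooth strongly convex functions. A version of the nested method with practical constants is another natural goal.

## References

- Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. NeurIPS, 2018.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.*, 2018.
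- T. Driscoll, K.-C. Toh, L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Review*, 1998.
- Q. Fu, A. Wibisono. Hamiltonian descent algorithms for optimization: Accelerated rates via randomized integration time. 2025.
- H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.
- N. Kornilov et al. Intermediate gradient methods with relative inexactness. Preprint, 2023.
- G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint, 2023.
- H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.
- S. Mitra, V. Srinivasan, X. Wang, A. Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902, 2026.
- R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
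- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR*, 1983.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- M. Solodov, B. Svaiter. A hybrid projection-proximal point algorithm. *J. Convex Anal.*, 1999.
- A. Teel, J. Poveda, J. Le. First-order optimization algorithms with resets and Hamiltonian flows. CDC, 2019.
- A. Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. Preprint, 2025.
- J.-K. Wang. Frictionless Hamiltonian descent and coordinate Hamiltonian descent for strongly convex quadratic problems. arXiv:2402.13988, 2025.
- X. Wang, V. Srinivasan, Q. Fu, S. Mitra, A. Wilson, A. Wibisono. Accelerated convex optimization via Hamiltonian dynamics with deterministic integration time. arXiv:2606.17260, 2026.
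- P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT, 2023.

## Appendix A Additional related work

**Hamiltonian methods.** The averaging weights and the use of the quantity $\langle x_n-z,y_n\rangle$ come from Wang et al. (2026), who also analyze exact implicit steps. The extragradient integrator is due to Fu and Wibisono (2025). Mitra et al. (2026) carry the averaging argument over to sampling.

**Nonconvex objectives.** With exact gradients, the factor $\sqrt{L\rho}$ is familiar from accelerated proximal methods (Carmon et al., 2018; Lan et al., 2023). For $\sigma=0$, the new content of Theorems 1 and 2 is that Hamiltonian averaging achieves this behavior with no regularization and no convexity test. Some dependence on $\rho$ is necessary, because smooth PL functions in general require $\Omega(\kappa\log(1/\varepsilon))$ gradients (Yue et al., 2023).

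**Inexact implicit steps.** Definition 2 is a relative tolerance of the type used by Solodov and Svaiter (1999) and Monteiro and Svaiter (2013). Solving implicit steps with an inner first-order method is the principle behind Catalyst (Lin et al., 2015). Line 4 of Algorithm 2 is recursive regularization, developed for making gradients small by Allen-Zhu (2018) and Lan et al. (2023). We combine it with Lemma 3 so that the tolerance is restored at every level of nesting.

**Lower bounds.** Appendix D uses a fractional, nonsymmetric variant of the tridiagonal example in Nesterov (2018), together with a resisting oracle in the style of Nemirovski and Yudin (1983). The exponent is motivated by the potential theory of polynomial iterations (see Driscoll et al., 1998), applied to a spectrum contained in a sector.

## Appendix B Proof of Lemma 3

Replace $(h,y_n,\rho,A,B)$ by $(\eta^2h,\eta y_n,\eta^2\rho,\eta^2A,\eta^2B)$. This reduces the lemma to the case $\eta=1$, where $T=N$ and $\nu=NA^2+N^2B^2$. Define
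$$g_n=\nabla h(x_n),\qquad s_n=x_n-x_{n-1},\qquad k_n=\|y_n\|^2,\qquad\delta_n=h(x_0)-h(x_n),$$
$$S_n=\frac1N\sum_{i=1}^nk_i,\qquad P_n=\sum_{i=1}^n\|g_i\|^2,\qquad M_n=S_n+P_n+\nu .$$
Write $W[a]=\sum_nw_na_n$. The weights are nonincreasing, so every nonnegative sequence $a$ satisfies
$$W\Big[\sum_{i\le n}a_i\Big]\le N\,W[a]. \tag{6}$$
In particular, $W[S]\le W[k]$. We also have $\sum_nw_nn=(N+2)/3$.

**Energy.** Since $\|s_n\|\le\|y_{n-1}\|+\frac98\|g_n\|+A$,
$$\|s_n\|^2\le4\big(k_{n-1}+\|g_n\|^2+A^2\big). \tag{7}$$
Weak convexity gives $h(x_n)-h(x_{n-1})\le\langle g_n,s_n\rangle+\frac\rho2\|s_n\|^2$. For $H_n=h(x_n)+k_n/2$, the update rules then give
$$H_n-H_{n-1}\le-\tfrac12\|g_n\|^2+\langle g_n,e_n-r_n\rangle+\tfrac12\|e_n\|^2-\langle y_{n-1},e_n\rangle+\tfrac\rho2\|s_n\|^2 .$$
By Young's inequality,
$$
\begin{aligned}
\langle g_n,e_n-r_n\rangle&\le\big(\sigma+\tfrac18+\tfrac1{16}\big)\|g_n\|^2+8A^2+8B^2,\\
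\tfrac12\|e_n\|^2&\le\sigma^2\|g_n\|^2+B^2,\\
-\langle y_{n-1},e_n\rangle&\le\tfrac1{16}\|g_n\|^2+\big(4\sigma^2+\tfrac1{16N}\big)k_{n-1}+4NB^2 .
\end{aligned}
$$
Combining these with (7), $N\sigma^2\le10^{-3}$ and $N^2\rho\le10^{-3}$, we obtain
$$H_n-H_{n-1}\le-\frac{\|g_n\|^2}5+\frac{k_{n-1}}{10N}+\frac{13\nu}N .$$
Summing gives
$$\frac{k_n}2+\frac{P_n}5\le\delta_n+\frac{S_n}{10}+13\nu . \tag{8}$$
Averaging (8) gives $2W[k]+W[P]\le5W[\delta]+65\nu$, and therefore
$$W[k+M]\le5W[\delta]+66\nu . \tag{9}$$

**Proof of (4).** Let $E=h(x_0)-\inf h$ and $k^*=\max_nk_n$. Since $\delta_n\le E$ and $S_n\le k^*$, inequality (8) gives $k^*\le\frac52(E+13\nu)$. Applying (8) again,
$$-\delta_n\le k^*/10+13\nu\le E/4+17\nu .$$
This is (4).

**Displacement and accumulated error.** By (7), $\sum_{i\le n}\|s_i\|^2\le4NM_n$. Cauchy–Schwarz yields
$$\max_{i\le n}\|x_i-x_0\|\le2N\sqrt{M_n},\qquad\sum_{i\le n}\langle y_{i-1},s_i\rangle\le2NM_n, \tag{10}$$
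and
$$\sum_{i\le n}\|e_i\|\le\sigma\sqrt{NP_n}+NB\le2\sqrt{M_n}. \tag{11}$$

**Comparison with $z$.** Put $D=\|x_0-z\|$, $\Delta_z=h(x_0)-h(z)$ and $\ell_n=D+2N\sqrt{M_n}$. Then $\|x_i-z\|\le\ell_n$ for $i\le n$. Weak convexity gives
$$\Delta_z-\delta_i\le\langle g_i,x_i-z\rangle+\tfrac\rho2\|x_i-z\|^2 .$$
We have $g_i=y_{i-1}-y_i-e_i$, and summation by parts gives
$$\sum_{i\le n}\langle y_{i-1}-y_i,x_i-z\rangle=\sum_{i\le n}\langle y_{i-1},s_i\rangle-\langle y_n,x_n-z\rangle .$$
Using (10), (11) and $\rho N^2\le1$, we conclude that
$$
\begin{aligned}
n\Delta_z-\sum_{i\le n}\delta_i
&\le\big(\sqrt{k_n}+2\sqrt{M_n}\big)\ell_n+2NM_n+\frac{\ell_n^2}{2N}\\
&\le\frac{5N}2(k_n+M_n)+2NM_n+\frac{\ell_n^2}N\\
&\le\frac{25N}2(k_n+M_n)+\frac{2D^2}N .
\end{aligned}
$$
Set $a_i=\delta_i+S_i/10+13\nu$. Then $a_i\ge\delta_i$, and $a_i\ge0$ by (8). Average the last display over $n$, and use (6) and then (9):
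$$\Delta_z\le3\Big(W[a]+\frac{25}2W[k+M]\Big)+\frac{6D^2}{N^2}\le198\,W[\delta]+2613\,\nu+\frac{6D^2}{N^2}. \tag{12}$$

**Proof of (3).** Apply Jensen's inequality to $h+\frac\rho2\|\cdot-x_0\|^2$. By (10) and (9),
$$h(x_0)-h(x^{\rm avg})\ge W[\delta]-2\rho N^2W[M]\ge0.99\,W[\delta]-0.132\,\nu .$$
Substituting this into (12) proves (3). ∎

## Appendix C Analysis of the nested method

Suppose $\rho\mu\le1/2$. Then $h_{c,\mu}$ is $1/(2\mu)$-strongly convex. Denote its minimizer by $p_\mu(c)$ and its optimality gap by $E_{c,\mu}$. We use three facts:
$$\nabla f(p_\mu(c))=\frac{c-p_\mu(c)}\mu,\qquad\|x-p_\mu(c)\|^2\le4\mu E_{c,\mu}(x),\qquad\|p_\mu(c)-p_\mu(c')\|\le2\|c-c'\|. \tag{13}$$
The first is the optimality condition, and the second follows from strong convexity. For the third, let $p,p'$ be the two minimizers. The optimality conditions and weak convexity give $\langle c-c',p-p'\rangle\ge(1-\rho\mu)\|p-p'\|^2$.

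### C.1 The guarantee for Relax

**Lemma 6.** *Suppose $\rho\mu\le1/2$ and $N=N(\mu)\ge10^5$. Suppose also that every call to* Step *made by* Relax$(x;c,\mu)$ *returns a step in the sense of Definition 2. Then the output $x'$ satisfies*
$$E_{c,\mu}(x')\le10^{-8}E_{c,\mu}(x)+\frac{150^2}N\cdot\frac{\|c-p_\mu(c)\|^2}\mu .$$

*Proof.* Write $h=h_{c,\mu}$, $p=p_\mu(c)$ and $V=\|c-p\|^2/\mu$. Consider one of the $m$ trajectories, and let $E$ and $E^+$ be the gaps at $x_0$ and $x^{\rm avg}$.

Let $(c',\lambda')$ be the arguments of the $n$-th call to Step. Then
$$\frac{x_n-c'}{\lambda'}+\nabla f(x_n)=\frac{x_n-x_{n-1}-\eta y_{n-1}}{\eta^2}+\nabla h(x_n).$$
Put $Z=\max_{1\le n\le N}\|x_n-c\|$, so that $\|\nabla f(x_n)\|\le\|\nabla h(x_n)\|+Z/\mu$. The trajectory thus satisfies Definition 1 for the convex function $h$, with $A=Z/(8\mu)$ and $B=\sigma Z/\mu$. Since $T^2=\mu$ and $N\sigma^2\le10^{-3}$,
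$$\nu\le\frac{Z^2}{60\mu N}.$$
By (13) and (4),
$$Z^2/\mu\le2V+8\big(\tfrac54E+17\nu\big).$$
These two inequalities give $50N\nu\le2V+10E$. Hence $2640\nu\le(106V+528E)/N$.

Now apply (3) with $z=x_0+(p-x_0)/48$. Convexity gives $h(x_0)-h(z)\ge E/48$, and (13) gives $6\|x_0-z\|^2/\mu\le E/96$. Therefore
$$200(E-E^+)\ge\Big(\frac1{96}-\frac{528}N\Big)E-\frac{106V}N\ge\frac E{200}-\frac{106V}N .$$
Equivalently, $E^+\le(1-1/40000)E+0.53V/N$. After $m=10^6$ trajectories, the gap is at most $e^{-25}E_{c,\mu}(x)+21200V/N$. ∎

### C.2 Proof of Lemma 5: correctness

Choose $c_1$ small enough that the hypothesis implies $\sigma\le1/2000$. Then $N_*\ge\sigma^{-2}/2000\ge1/\sigma$.

Each recursive call has a step parameter at most $\lambda/2$. So the recursion terminates, and each call inherits the hypotheses. We argue by induction on its depth. Lemma 4 handles $L\lambda\le1/16$, so assume $L\lambda>1/16$.

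Put $b_j=150/\sqrt{N(\lambda_j)}$. We have $L\lambda_J>2^{-11}$ and $J+1\le12+\log_2(L\lambda)$. Therefore, if $c_1$ is small enough,
$$\sum_{j=0}^Jb_j\le150\Big(\frac{J+1}{\sqrt{N_*}}+\frac1{\sqrt{C_1}}\sum_{j=0}^J(L\lambda_j)^{-1/4}\Big)\le150\Big(45\sigma(J+1)+\frac{43}{\sqrt{C_1}}\Big)\le10^{-3}. \tag{14}$$
In particular $N(\lambda_j)\ge10^5$, so Lemma 6 applies to every call of Relax.

**Line 3.** Let $d_\mu=\|c-p_\mu(c)\|$. Adding the inequalities
$$h_{c,\mu}(p_\mu(c))\le h_{c,\mu}(p_{2\mu}(c)),\qquad h_{c,2\mu}(p_{2\mu}(c))\le h_{c,2\mu}(p_\mu(c))$$
shows that $d_\mu\le d_{2\mu}$.

We claim that for $\mu=\lambda_J,\dots,\lambda_0$, the input of Relax$(\cdot\,;c,\mu)$ satisfies
$$E_{c,\mu}(x)\le3d_\mu^2/\mu . \tag{15}$$
The case $\mu=\lambda_0$ refers to the first call in line 4.

For $\mu=\lambda_J$ the input is $c$, and smoothness gives $E_{c,\mu}(c)\le\frac12(L+1/\mu)d_\mu^2$. If (15) holds at $\mu$, then Lemma 6 gives $E_{c,\mu}(x')\le d_\mu^2/\mu$ for the output $x'$. Consequently,
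$$h_{c,2\mu}(x')\le h_{c,\mu}(x')\le h_{c,\mu}(p_{2\mu}(c))+\frac{d_\mu^2}\mu\le\min h_{c,2\mu}+\frac{5d_{2\mu}^2}{4\mu}.$$
This proves (15) at $2\mu$.

**Line 4.** For $0\le j\le J$, put $p_j=p_{\lambda_j}(c_j)$ and $G_j=\nabla f(p_j)=(c_j-p_j)/\lambda_j$. For $j<J$, let $z_j$ be the output of Relax at index $j$, and define $a_j\ge0$ by
$$E_{c_j,\lambda_j}(z_j)=\lambda_ja_j^2 .$$
Up to an additive constant,
$$h_{c_{j+1},\lambda_{j+1}}(x)=h_{c_j,\lambda_j}(x)+\frac{\|x-z_j\|^2}{2\lambda_j}.$$
The added term is nonnegative and vanishes at $z_j$. Hence $E_{c_{j+1},\lambda_{j+1}}(z_j)\le\lambda_ja_j^2$. Lemma 6 and (15) now give
$$a_0\le(2\cdot10^{-4}+b_0)\|G_0\|,\qquad a_j\le\tfrac12a_{j-1}+b_j\|G_j\|\quad(1\le j<J). \tag{16}$$

The optimality condition shows that $p_j=p_{\lambda_{j+1}}\big((c_j+p_j)/2\big)$. The actual center $c_{j+1}$ differs from $(c_j+p_j)/2$ by $(z_j-p_j)/2$. By (13), this difference has norm at most $\lambda_ja_j$. Using (13) again,
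$$\|p_{j+1}-p_j\|\le2\lambda_ja_j,\qquad\|G_{j+1}-G_j\|\le\frac{3\lambda_ja_j}{\lambda_{j+1}}=6a_j . \tag{17}$$

Suppose $j<J$ and $\|G_i\|\le2\|G_0\|$ for all $i\le j$. Then (14) and (16) give
$$\sum_{i\le j}a_i\le2\big(2\cdot10^{-4}+2\cdot10^{-3}\big)\|G_0\|\le0.005\|G_0\|.$$
By (17), $\|G_{j+1}-G_0\|\le0.03\|G_0\|$, so the supposition extends to $j+1$. It follows by induction that
$$\|G_J-G_0\|\le0.03\|G_0\|,\qquad\|p_J-p_0\|\le0.01\lambda\|G_0\|.$$

**The output.** We have $c_J=p_J+\lambda_JG_J$, with $\lambda_J\le\lambda/64$ and $L\lambda_J\le2^{-10}$. Hence
$$\|c_J-p_0\|\le0.03\lambda\|G_0\|,\qquad\|\nabla f(c_J)-G_0\|\le0.04\|G_0\|.$$
Since $c=p_0+\lambda G_0$,
$$\Big\|\frac{c_J-c}\lambda+\nabla f(c_J)\Big\|\le0.07\|G_0\|\le\frac18\|\nabla f(c_J)\|.$$
Thus $c_J$ is a $\lambda$-step from $c$.

### C.3 Proof of Lemma 5: oracle calls

Let $\Gamma=7mC_1$. We show by induction on the integer $D\ge0$ that if $L\lambda\le N_*^{2D}/16$, then Step$(c,\lambda)$ makes at most
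$$\Gamma^D\max\{1,4\sqrt{L\lambda}\}$$
oracle calls. Here $N_*^0=1$, including when $N_*=\infty$.

If $L\lambda\le1/16$, there is one call. This covers $D=0$.

Otherwise, consider a call of Relax at scale $\lambda_j$, and put $N=N(\lambda_j)$. It makes $mN$ direct oracle calls and $mN$ calls to Step with parameter $\lambda'\le\lambda_j/N^2$.

- If $N=N_*$, then $L\lambda'\le N_*^{2(D-1)}/16$.
- If $N<N_*$, then $L\lambda'\le C_1^{-2}\le1/16$.

The induction hypothesis applies in both cases. Since $N\le2C_1\sqrt{L\lambda_j}$, this call of Relax costs at most
$$2m\Gamma^{D-1}\max\{N,4\sqrt{L\lambda_j}\}\le4mC_1\Gamma^{D-1}\sqrt{L\lambda_j}.$$
Each scale is used at most twice, and $2\sum_{j\ge0}2^{-j/2}<7$. The total is therefore at most $4\Gamma^D\sqrt{L\lambda}$, which completes the induction.

If $\sigma=0$, take $D=1$. If $\sigma>0$ and $L\lambda>1/16$, the bound $N_*\ge1/\sigma$ lets us take
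$$D\le1+\frac{\log(16L\lambda)}{2\log(1/\sigma)} .$$
This gives the stated cost with $C_2=\frac12\log\Gamma$. ∎

## Appendix D Proof of Theorem 5

Put $\beta=2\sigma/\pi$, $k=\kappa^{1/(2-\beta)}\ge2$ and $q=(k-1)/(k+1)$. After rescaling the objective, we may assume
$$\alpha=(1-q)^{2-\beta},\qquad L=(1+q)^{2-\beta}.$$

**An oracle that advances one coordinate at a time.** For complex $z$ with $|z|=1$, let $a(z)=|1-qz|^{2-\beta}$. Since $|\arg(1-qz)|<\pi/2$,
$$(1-qz)(1-q\bar z)^{1-\beta}=a(z)e^{i\psi}\quad\text{for some }|\psi|\le\sigma .$$
Moreover,
$$|e^{i\psi}\cos\sigma-1|^2=1+\cos^2\sigma-2\cos\sigma\cos\psi\le\sin^2\sigma<\sigma^2 .$$
The Taylor series of $(1-qw)^{1-\beta}$ converges uniformly on the unit circle. Multiply it by $\cos\sigma$ and truncate. This gives a real polynomial $P$, of some degree $\ell$, such that
$$|(1-qz)P(\bar z)-a(z)|\le\sigma a(z)\qquad(|z|=1).$$

Let $S$ be the cyclic shift $Se_j=e_{j+1}$ on $\mathbb R^n$, with indices taken modulo $n$. Define
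$$H=\big((I-qS)^\top(I-qS)\big)^{1-\beta/2},\qquad\tilde H=(I-qS)P(S^\top),\qquad v^\star=(I-qS)^{-1}e_0 .$$
The Fourier basis diagonalizes both $H$ and $\tilde H$. Hence $\alpha I\preceq H\preceq LI$, and
$$\|(\tilde H-H)v\|\le\sigma\|Hv\|\quad\text{for all }v. \tag{18}$$

Let $I_t=\{-\ell t,\dots,t-1\}$, with $I_0$ empty. We have $\tilde Hv^\star=P(S^\top)e_0$, which is supported on $I_1$. Consequently,
$$\operatorname{supp}v\subseteq I_t\quad\Longrightarrow\quad\operatorname{supp}\tilde H(v-v^\star)\subseteq I_{t+1}. \tag{19}$$

The coordinates of $v^\star$ are $q^j/(1-q^n)$ for $0\le j<n$. Fix $n$ large enough that every $v$ supported on $I_N$ satisfies
$$\|v-v^\star\|^2\ge\frac{q^{2N}-q^{2(n-\ell N)}}{1-q^{2n}}\|v^\star\|^2\ge\tfrac12q^{2N}\|v^\star\|^2 . \tag{20}$$

**Hiding the coordinates.** Let $d\ge n+N+1$. For $U\in\mathbb R^{d\times n}$ with orthonormal columns, define
$$f(x)=\tfrac12\big\langle U^\top x-v^\star,H(U^\top x-v^\star)\big\rangle+\tfrac\alpha2\|x-UU^\top x\|^2,$$
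$$\tilde g(x)=U\tilde H(U^\top x-v^\star)+\alpha(x-UU^\top x).$$
The function $f$ is $\alpha$-strongly convex and $L$-smooth, with $f^\star=0$. By (18), the oracle satisfies (1).

Let $x_0,\dots,x_{N-1}$ be the queries, and let $x_N=\hat x$. We choose $U$ as the algorithm runs. After seeing $x_t$ with $t<N$, choose the columns indexed by $I_{t+1}\setminus I_t$. Take them orthonormal, and orthogonal to all earlier columns and to $x_0,\dots,x_t$. After seeing $x_N$, choose all remaining columns in the same way. The bound on $d$ leaves room for these choices.

By construction, $U^\top x_t$ is supported on $I_t$. By (19), both $\tilde g(x_t)$ and $f(x_t)$ depend only on columns already chosen when that query is answered. All answers are therefore consistent with the final function.

By (20), $F(\hat x)\ge\frac\alpha4q^{2N}\|v^\star\|^2$, while $0<F(0)\le\frac L2\|v^\star\|^2$. Finally, $\log(1/q)\le2/(k-1)\le4/k$. Hence
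$$\frac{F(\hat x)}{F(0)}\ge\frac{q^{2N}}{2\kappa}\ge\frac{e^{-8N/k}}{2\kappa},\qquad k=\kappa^{\frac\pi{2(\pi-\sigma)}} . \qquad ∎$$
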